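\documentclass[final,leqno]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\diag}{diag}

\title{Algebraic $\top$-Riccati equations and a dichotomy for the linearization of generic matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Unilateral, Riccati and $\top$-Riccati matrix equations of size $n$ are generically solved by one eigenvalue problem of size $\mathcal O(n)$. We show that this list is complete among the nonlinear polynomial equations in $X$ and $X^\top$, of any degree, which have a constant term and a linear term, in which every term carries its own independent generic coefficients, and in which $X$ is never adjacent to $X^\top$. If such an equation does not reduce to one of the three by elementary manipulations, then, for large $n$, any exact solution method made of arithmetic operations, radicals and finitely many eigenvalue computations needs an eigenvalue problem of size at least $2^{cn^2}$. Here $c>0$ depends only on the form of the equation. The order $n^2$ of the exponent is optimal, and the obstruction occurs for a dense set of rational coefficients. The proof embeds in each of these equations the problem of finding a subspace that is isotropic for four quadratic forms.
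\end{abstract}

\section{Introduction}

Our starting point is the nonsymmetric algebraic $\top$-Riccati equation ($\top$-NARE)
\begin{equation}\label{eq:tnare}
DX+X^\top A-X^\top BX+C=0,
\end{equation}
in which the coefficients and the unknown $X$ are $n\times n$ matrices. If $X$ solves \eqref{eq:tnare}, then the columns of $\begin{bsmallmatrix}I\\X\end{bsmallmatrix}$ span a deflating subspace of the $\top$-palindromic pencil
\begin{equation}\label{eq:phi}
\mathcal M+z\mathcal M^\top,\qquad \mathcal M=\begin{bmatrix}C&D\\A&-B\end{bmatrix}.
\end{equation}
The solvability of \eqref{eq:tnare} is studied in \cite{ikr}, and Newton's method in \cite{bp}. The linearization \eqref{eq:phi} is developed in \cite{bimp}. In \cite{imp}, Iannazzo, Meini and Poloni build on it a range of methods, based on the palindromic QZ algorithm, on cyclic reduction and on contour integrals.

Two older equations admit the same treatment. They are the nonsymmetric algebraic Riccati equation (NARE) \cite{potter,bim}
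\begin{equation}\label{eq:nare}
DX+XA-XBX+C=0,
\end{equation}
and the unilateral equation \cite{glr}
\begin{equation}\label{eq:uni}
A_dX^d+\dots+A_1X+C=0,
\end{equation}
which appears in \cite{imp} as a quadraticization of \eqref{eq:tnare}. Since a linearization brings with it a whole theory and many algorithms, one would like to know which other equations have one. For instance, the equations
\begin{equation}\label{eq:hybrid}
DX+XA-X^\top BX+C=0,\qquad DX+X^\top A-XBX+C=0
\end{equation}
lie halfway between \eqref{eq:nare} and \eqref{eq:tnare}. Is there a pencil for them, possibly a larger one, or with more complicated entries?

Questions of this kind belong to Galois theory. In \cite{bourgeois}, Bourgeois shows that solving the generic equation \eqref{eq:uni} is equivalent to solving a scalar equation of degree $dn$ with symmetric Galois group, and he examines some non-unilateral equations for $n=2$. Solvability by radicals of word equations in groups is treated in \cite{hlr}. The Galois theory of sparse polynomial systems is developed in \cite{esterov}; it requires independent scalar coefficients, which the entries of a matrix equation do not have. We are not aware of an earlier classification of the matrix equations that reduce to eigenvalue problems.

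Here we give such a classification for a class of nonlinear equations, which we call \emph{admissible}. Their terms are products of powers of $X$ and powers of $X^\top$ separated by coefficients. Each term contains at least one coefficient, no coefficient is repeated, and there are a constant term and a linear term. The degree and the number of terms are arbitrary. We allow a solution method to use arithmetic operations, radicals, comparisons, and any finite number of eigenvalue computations, each of which may depend on the previous ones. We ask only how large the largest eigenvalue problem has to be in order to obtain one exact solution for generic coefficients.

The answer, Theorem~\ref{thm:main}, is that there are two possibilities for an admissible equation of degree $d$.
\begin{itemize}
\item The equation becomes \eqref{eq:tnare}, \eqref{eq:nare} or \eqref{eq:uni}, possibly with some terms missing, after transposing, collecting like terms and dividing by a coefficient. Then size $dn$ is sufficient.
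\item It does not. Then the required size lies between $2^{cn^2}$ and $d^{n^2}$ for some $c>0$ and all large $n$.
\end{itemize}
In particular, the $\top$-NARE is, up to these manipulations, the only admissible equation involving both $X$ and $X^\top$ that has a linearization of polynomial size. The result concerns exact reductions. It therefore applies also to iterations, such as doubling, which compute a spectral deflating subspace of a pencil built from the data. It puts no limit on methods, such as Newton's, which approximate a solution directly.

The main step of the proof shows that every equation of the second kind is universal: the Galois complexity of any polynomial matrix equation is found inside it, at a size larger by only a constant factor. The lower bound then comes from a geometric problem close to \eqref{eq:tnare}. Solving \eqref{eq:tnare} means finding a subspace that is isotropic for two forms, the symmetric and the skew-symmetric part of $\mathcal M$. For four quadratic forms, Hashimoto and Kadets \cite{hk} proved that the Galois group of the isotropic subspaces contains the alternating group. We estimate their number from a formula of Debarre and Manivel \cite{dm}. The alternative between a short list and universality is modelled on the tame--wild dichotomy of representation theory \cite{drozd}, although no result of that theory is used.

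Section~\ref{sec:prel} contains the definitions and the results quoted from the literature, and Section~\ref{sec:spec} gives two lemmas for comparing equations. The three known equations are discussed in Section~\ref{sec:cl}. In Section~\ref{sec:red} we show that each of the other admissible equations contains a two-sided quadratic equation, and in Section~\ref{sec:univ} we deduce universality. The isotropic subspaces are counted in Section~\ref{sec:quad}. Section~\ref{sec:main} contains the main theorem and some examples, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:prel}

The letters $a,a',b$ denote elements of $\{1,\top\}$, so that $X^a$ is $X$ or $X^\top$. We write $E_{ij}$ for the matrix units.

\paragraph{Admissible equations.}
A \emph{term} is a formal product
\begin{equation}\label{eq:term}
W_0Z_1W_1Z_2\cdots Z_kW_k,\qquad k\ge1,
\end{equation}
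where each $Z_t$ is a positive power of $X$ or of $X^\top$, and the $W_t$ are \emph{coefficients}, that is, symbols for $n\times n$ matrices. The outer coefficients $W_0$ and $W_k$ may be absent, provided that at least one coefficient remains. The notation $[L]$ indicates an outer coefficient that may be present or absent. The degree of a term is the sum of the exponents of its powers.

An \emph{admissible equation} $\E$ has the form $T_1+\dots+T_s+C=0$, where the $T_i$ are terms, no coefficient appears twice, some term has degree $1$, and the largest degree $d$ is at least $2$. Signs are absorbed in the coefficients. The same formal equation makes sense for every $n$.

We may transpose both sides of an equation, and we may replace the unknown by its transpose. These two operations generate four \emph{symmetries}, which permute transitively the one-sided linear terms $DX$, $DX^\top$, $XA$, $X^\top A$. We say that $\E$ is \emph{classical} if, after a symmetry, one of the following holds:
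\begin{itemize}
\item[(U)] all terms have the form $AX^p$;
\item[(R)] for a fixed $a$, all terms have one of the forms $X^aBX$, $X^aA$, $DX$;
\item[(R$'$)] one term has the form $LX^aBX$, and all the others have the form $DX$.
\end{itemize}
After collecting like terms, (U) is \eqref{eq:uni}, while (R) is \eqref{eq:nare} or \eqref{eq:tnare}, possibly with some terms missing. Multiplication by $L^{-1}$ turns (R$'$) into (R).

\paragraph{Eigenvalue computations.}
Let $\Omega_N$ be the smallest subfield of $\C$ which contains all radicals of its elements, and all eigenvalues of the matrices of size at most $N$ with entries in it. By minimality, $\Omega_N$ is closed under complex conjugation.

Consider a finite algorithm with rational data and constants which uses arithmetic operations, conjugation, comparisons, radicals, and eigenvalues of matrices or regular pencils of size at most $N$. All the numbers that it produces lie in $\Omega_N$. Such an algorithm can solve linear systems and compute QR factorizations of any size. It can also compute Schur forms, singular value decompositions and spectral deflating subspaces for problems of size at most $N$.

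For a finite group $G$, let $\mu(G)$ be the largest $r\ge5$ such that the alternating group $\Alt_r$ is a quotient of a subgroup of $G$. We set $\mu(G)=0$ if there is no such $r$, as happens for solvable groups. This number does not increase when passing to subgroups. Since $\Alt_r$ is simple,
\begin{equation}\label{eq:ext}
\mu(G)=\max\{\mu(H),\mu(G/H)\}
\end{equation}
for every normal subgroup $H$. A comparison of orders gives $\mu(\Sym_N)\le N$.

Let $x$ be a vector or matrix whose entries are algebraic over a field $K$ of characteristic $0$. We write $\mu(x/K)$ for the value of $\mu$ on the Galois group of the normal closure of $K(x)$ over $K$. The Galois correspondence and \eqref{eq:ext} give two rules, which we use throughout.
\begin{itemize}
\item If $y$ has entries in $K(x)$, then $\mu(y/K)\le\mu(x/K)$.
\item If $K\subset K_1$, then $\mu(x/K_1)\le\mu(x/K)$. Equality holds if $K_1/K$ is a finite Galois extension with solvable group.
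\end{itemize}

\begin{lemma}\label{lem:omega}
If $x\in\Omega_N$, then $x$ is algebraic and $\mu(x/\Q)\le N$.
\end{lemma}
\begin{proof}
The Galois group of a compositum embeds in the product of the Galois groups. Hence, by \eqref{eq:ext}, the algebraic numbers with $\mu(x/\Q)\le N$ form a field $\Lambda$. Let $f$ be a polynomial over $\Lambda$ which has degree at most $N$ or has the form $z^r-\lambda$. Its coefficients lie in a finite Galois extension $K/\Q$ with $\mu(\Gal(K/\Q))\le N$. Adjoining to $K$ the roots of all the conjugates of $f$ gives a Galois extension $K'/\Q$. The group $\Gal(K'/K)$ embeds in a product of copies of $\Sym_N$, or is solvable. By \eqref{eq:ext}, $K'\subset\Lambda$. Thus $\Lambda$ has the closure properties that define $\Omega_N$, and $\Omega_N\subset\Lambda$.
\end{proof}

We shall need the following result. Its first part is a special case of \cite[Theorems 2.1 and 4.3]{dm}, and its second part is a special case of \cite[Theorem 1.1]{hk}. It concerns $(m-1)$-planes on the intersection of four quadrics in $\mathbb P^{3m+1}$.

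\begin{theorem}\label{thm:fano}
Let $m\ge2$. Let $Q_1,\dots,Q_4$ be symmetric matrices of size $3m+2$ whose entries on and above the diagonal are independent indeterminates, and let $K$ be the field that they generate over $\C$.
\begin{enumerate}
\item The scheme of the $m$-dimensional subspaces that are isotropic for all the $Q_i$ is finite and reduced. The number $\kappa_m$ of these subspaces, over the algebraic closure of $K$, is the coefficient of $x_1^{3m+1}x_2^{3m}\cdots x_m^{2m+2}$ in
\[
\prod_{1\le i\le j\le m}(x_i+x_j)^4\prod_{1\le i<j\le m}(x_i-x_j).
\]
\item Their Galois group over $K$ contains $\Alt_{\kappa_m}$.
\end{enumerate}
\end{theorem}

\section{Specialization}\label{sec:spec}

A \emph{family} is a square system $F_p(x)=c$, where $F$ is a polynomial map in the vector of parameters $p$ and the vector of unknowns $x$, and $\det(\partial F/\partial x)$ is not identically zero. An \emph{instance} over a field $K\supset\C$ is a choice of $p$ and $c$ with entries in $K$. A solution, over the algebraic closure of $K$, is \emph{nonsingular} if $\partial F/\partial x$ is invertible there.

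In the \emph{generic instance}, the entries of $p$ and $c$ are independent indeterminates. The map $(p,x)\mapsto(p,F_p(x))$ is dominant, between affine spaces of the same dimension. Hence the generic instance has a finite and nonempty set of solutions, which are nonsingular and conjugate over $\C(p,c)$. For any such solution $x$, the entries of $p$ and $x$ are algebraically independent over $\C$. We set
\[
\mu(F)=\mu(x/\C(p,c)).
\]
An admissible equation of size $n$ is a family, with $c=-C$. Indeed, the Jacobian is invertible when the coefficients of one linear term are $I$ and all the others vanish. We write $\mu(\E,n)$ for its invariant. The symmetries do not change it.

The first lemma is a form of the well-known principle that Galois groups can only decrease under specialization; see \cite{harris,sy} for its role in enumerative geometry. The special instance is allowed to have other solutions that are singular or not isolated.

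\begin{lemma}\label{lem:spec}
If $x'$ is a nonsingular solution of an instance of $F$ over $K$, then $\mu(x'/K)\le\mu(F)$.
\end{lemma}
\begin{proof}
Let $(p',c')$ be the instance, let $K'$ be the normal closure of $K(x')$, and let $G=\Gal(K'/K)$. Take a vector $z=(z_1,z_2)$ of new indeterminates and a further indeterminate $t$. The field of Laurent series $K'(z)((t))$ is a Galois extension of $K_1=K(z)((t))$, generated by $K'$, and its group is $G$, acting on the coefficients. Thus $\mu(x'/K_1)=\mu(x'/K)$.

The entries of $p=p'+tz_1$ and $c=c'+tz_2$ are algebraically independent over $\C$. By the formal implicit function theorem, $F_p(x)=c$ has a solution $x(t)$ with entries in $K'(z)[[t]]$ and $x(0)=x'$. An element of $G$ which fixes $x(t)$ also fixes $x'$, so the entries of $x'$ lie in $K_1(x(t))$. Therefore
\[
\mu(x'/K_1)\le\mu(x(t)/K_1)\le\mu(x(t)/\C(p,c))=\mu(F).\qedhere
\]
\end{proof}

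We shall often add to a system in the unknown $u$ some auxiliary unknowns, defined successively by polynomial equations $v_i=g_i(u,v_1,\dots,v_{i-1})$. This does not change the field generated by a solution. It also preserves nonsingularity, because the old Jacobian is the Schur complement of a unit triangular block in the new one.

The second lemma concerns families written in the form $x=\Phi_p(x)+c$. We denote their invariant by $\mu(\Phi)$, or by $\mu(\Phi,n)$ if the unknown is an $n\times n$ matrix.

\begin{lemma}\label{lem:res}
Let $\Phi_p(x)$ and $\Psi_q(u)$ be polynomial maps. Suppose that there are an injective linear map $\alpha$, a vector $x_0$ and a polynomial map $q\mapsto p(q)$, all defined over $\C$, such that
\[
\Phi_{p(0)}=0,\qquad \Phi_{p(q)}(x_0+\alpha u)=\alpha\Psi_q(u).
\]
Then $\mu(\Psi)\le\mu(\Phi)$.
\end{lemma}
\begin{proof}
Both systems are families, since $\Phi_{p(0)}=0$ and $\Psi_0=0$. Let $u$ solve the generic instance $u=\Psi_q(u)+c$. Then $x=x_0+\alpha u$ solves $x=\Phi_{p(q)}(x)+x_0+\alpha c$ and generates the same field as $u$. The Jacobian determinant of the latter system at $x$ is a polynomial in $q$ and $u$, which equals $1$ for $q=0$. It is nonzero, because the entries of $q$ and $u$ are algebraically independent. Now apply Lemma~\ref{lem:spec}.
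\end{proof}

\section{Classical equations}\label{sec:cl}

The first result of this section collects known facts \cite{potter,glr,bimp} in the form that we need.

\begin{lemma}\label{lem:classical}
Let $\E$ be classical of degree $d$. For all rational coefficients outside a proper algebraic set, every solution of $\E$ has entries in $\Omega_{dn}$.
\end{lemma}
\begin{proof}
We may assume that $\E$ is \eqref{eq:uni}, \eqref{eq:nare} or \eqref{eq:tnare}, possibly with some terms missing. In the first case, the blocks $I,X,\dots,X^{d-1}$, stacked in a column, span an invariant subspace of the block companion matrix. In the other two, $\begin{bsmallmatrix}I\\X\end{bsmallmatrix}$ spans an invariant subspace of $\begin{bsmallmatrix}A&-B\\-C&-D\end{bsmallmatrix}$ and of $\mathcal M^{-\top}\mathcal M$, respectively.

These matrices of size $dn$ are defined and have simple eigenvalues outside a proper algebraic set. It is enough to check this on one example. Take $C=\diag(1,\dots,n)$, take $A_d=I$ or $B=I$, and in the case of \eqref{eq:tnare} set one linear coefficient equal to $I$. Let all the other coefficients vanish. The eigenvalues are the roots of $z^d+j$, of $z^2-j$, and of $j(1-z)^2-z$, respectively, for $j=1,\dots,n$, and they are distinct.

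When the eigenvalues are simple, every invariant subspace has a basis of eigenvectors with entries in $\Omega_{dn}$. If $U_1,U_2$ are the first two blocks of this basis, then $X=U_2U_1^{-1}$.
\end{proof}

An equation that is not classical fails to be so because of at most three of its terms.

\begin{lemma}\label{lem:minimal}
Let $\E$ be admissible and not classical. After a symmetry, $\E$ contains one of the following sets of terms:
\begin{itemize}
\item[(a)] $DXD'$ and a nonlinear term;
\item[(b)] $DX$ and a nonlinear term which has neither of the forms $AX^p$, $[L]X^aBX$;
\item[(c)] $DX$, $[L]X^aBX$ and $AX^p$, with $p\ge2$;
\item[(d)] $DX$, $[L]X^aBX$ and $L'X^{a'}B'X$;
\item[(e)] $DX$, $XBX$ and $X^\top B'X$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that no symmetric image of $\E$ contains any of these sets. By (a), all linear terms are one-sided, and we may assume that one of them is $DX$. By (b), every nonlinear term is $AX^p$ or $[L]X^aBX$, and in particular it ends with $X$.

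Suppose that there is a linear term of another form, and apply the last conclusion to the symmetric image in which that term becomes $DX$. If the term is $DX^\top$, we find that every nonlinear term of $\E$ ends with $X^\top$, which is impossible. If it is $X^aA$, every nonlinear term begins with $X^a$, and hence has the form $X^aBX$. This determines $a$, and (R) holds.

Otherwise all linear terms have the form $DX$. If there is no term $[L]X^aBX$, then (U) holds. If there is one, then by (c) all nonlinear terms are of this kind. By (d) and (e), either there is only one of them, or they all have the form $X^aBX$ with the same $a$. So (R) or (R$'$) holds.
\end{proof}

\section{Reduction to a two-sided equation}\label{sec:red}

Let $\K_{ab}$ denote the two-sided quadratic equation
\begin{equation}\label{eq:core}
Y=LY^aBY^bR+C.
\end{equation}
We show that every admissible equation that is not classical contains one of the four equations $\K_{ab}$, with the size divided by a constant. We first pass to a fixed-point form.

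\begin{lemma}\label{lem:forms}
Let $\E$ be admissible and not classical. Then $\mu(\E,n)\ge\mu(\Phi,n)$ for all $n$, where $\Phi(X)$ is one of the following:
\begin{enumerate}
\item a term which begins with a coefficient, ends with a coefficient or a power of $X$, and has at least two powers that are followed by a coefficient;
\item $L(X^a)^pB$ or $L(X^a)^pBX^q$, with $p\ge2$ and $q\ge1$;
\item $LX^aBX^p$, with $p\ge2$;
\item $LX^aBX+AX^p$, with $p\ge2$;
\item $LX^aBX+L'X^{a'}B'X$;
\item $L(XBX+X^\top B'X)$.
\end{enumerate}
In cases 1 and 2, a final coefficient that follows a power of $X^\top$ may be restricted to range over the symmetric matrices.
\end{lemma}
\begin{proof}
We keep the terms given by Lemma~\ref{lem:minimal} and set the coefficients of the others to zero. In cases (a) and (b), let $\Phi$ be the nonlinear term, supplied with a left coefficient if it has none. In case (a), supply it also with a right coefficient if it has none. In cases (c), (d), (e), let $\Phi$ be as in 4, 5, 6.

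Multiply the generic instance of $X=\Phi(X)+C$ on the left by the inverse of the first coefficient of $\Phi$, and in case (a) also on the right by the inverse of the last one. The result is an instance of $\E$ with the same nonsingular solutions. Lemma~\ref{lem:spec} gives $\mu(\E,n)\ge\mu(\Phi,n)$.

Suppose now that $\Phi$ is a single term that ends with $(X^\top)^p$. We claim that appending a symmetric coefficient $S$ does not increase $\mu$. Consider the generic instance of $X=\Phi(X)S+C$, over its field of coefficients $K$. We have $S=P^\top P$ over a field $K_1$ obtained by adjoining square roots of elements of $K$. The substitution $X=P^{-1}YP$ gives
\[
(X^\top)^pS=P^\top(Y^\top)^pP.
\]
Multiply the equation by $P$ on the left and by $P^{-1}$ on the right. All the remaining factors $P^{\pm1}$ and $P^{\pm\top}$ can be absorbed in the coefficients. Thus $Y$ is a nonsingular solution of an instance of $Y=\Phi(Y)+C$ over $K_1$, and
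\[
\mu(X/K)=\mu(X/K_1)=\mu(Y/K_1)\le\mu(\Phi,n).
\]
This proves the claim.

In cases (a) and (b) we may therefore assume that $\Phi$ ends with a coefficient or with a power of $X$. It is nonlinear, and it is neither $LX^p$ nor $LX^aBX$. Counting the powers that are followed by a coefficient, we see that it has one of the forms 1, 2, 3.
\end{proof}

Next, we restrict $X$ to sparse block matrices, which are conveniently described by graphs. Let $\Gamma$ be a finite acyclic directed graph in which at most one arc leaves each vertex. An arc $i\to j$ has \emph{tail} $i$ and \emph{head} $j$. Some arcs $f$ are \emph{marked} and are labelled by unknown $m\times m$ matrices $x_f$; all the others are labelled by $I$. Let $X_\Gamma$ be the block matrix whose block $(i,j)$ is the label of the arc $i\to j$, or zero if there is no such arc.

Let $\Phi$ be as in cases 1--5 of Lemma~\ref{lem:forms}. A \emph{wiring} assigns to each marked arc $f$ one term $W_0Z_1W_1\cdots Z_k[W_k]$ of $\Phi$, together with directed paths $\omega_{1,f},\dots,\omega_{k,f}$ whose lengths are the exponents of $Z_1,\dots,Z_k$. We require the following.
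\begin{itemize}
\item[(W1)] If $f\ne g$ are assigned the same term and $Z_t$ is followed by a coefficient, then $\omega_{t,f}$ and $\omega_{t,g}$ end at different vertices.
\item[(W2)] If the term ends with a power of $X$, then $\omega_{k,f}$ ends at the head of $f$.
\item[(W3)] If the term ends with $(X^\top)^pW_k$ and $W_k$ must be symmetric, then no path of length $p$ starts at the head of a marked arc.
\end{itemize}
Let $z_{t,f}$ be the product of the labels along $\omega_{t,f}$, transposed if $Z_t$ is a power of $X^\top$. With the wiring we associate the family $\Psi$ given by
\begin{equation}\label{eq:wired}
x_f=w_{0,f}\,z_{1,f}\,w_{1,f}\cdots z_{k,f}\,[w_{k,f}]+c_f,\qquad f\text{ marked},
\end{equation}
whose parameters are the $m\times m$ matrices $w_{t,f}$.

\begin{lemma}\label{lem:wiring}
If $\Gamma$ has $r$ vertices and $n\ge rm$, then $\mu(\Psi)\le\mu(\Phi,n)$.
\end{lemma}
\begin{proof}
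We construct coefficients, linear in the $w_{t,f}$, for which $\Phi(X_\Gamma)$ has the product in \eqref{eq:wired} at the position of each marked arc $f$, and vanishes elsewhere. After padding all matrices with zeros to size $n$, the result follows from Lemma~\ref{lem:res}. Different terms have different coefficients, so we may consider one term and the arcs assigned to it.

Let $(i_{t,f},o_{t,f})$ be the first and the last vertex of $\omega_{t,f}$ if $Z_t$ is a power of $X$, and the same two vertices in reverse order otherwise. Let $o_{0,f}$ be the tail of $f$, and let $i_{k+1,f}$ be its head. For each coefficient that is present, set
\[
W_t=\sum_f E_{o_{t,f},\,i_{t+1,f}}\otimes w_{t,f}.
\]
At most one path of a given length starts from each vertex. So, by (W1), if $Z_t$ is followed by a coefficient, its block $(i_{t,f},o_{t,g})$ is $z_{t,f}$ for $f=g$ and zero for $f\ne g$. By induction on $t$,
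\[
W_0Z_1\cdots Z_tW_t=\sum_f E_{o_{0,f},\,i_{t+1,f}}\otimes w_{0,f}z_{1,f}\cdots z_{t,f}w_{t,f}.
\]
If $W_k$ is present, the case $t=k$ is the required identity. If $W_k$ is absent, then by (W2) the only nonzero block in row $i_{k,f}$ of $Z_k$ is $z_{k,f}$, in the column of the head of $f$. The identity then follows from the case $t=k-1$.

Finally, if $W_k$ must be symmetric, we replace it by $W_k+W_k^\top$. The nonzero block rows of $W_k^\top$ are indexed by heads of marked arcs. By (W3), the corresponding block columns of $(X_\Gamma^\top)^p$ vanish, so the product does not change.
\end{proof}

\begin{theorem}\label{thm:red}
Let $\E$ be admissible and not classical. There are $a,b$ and an integer $r$ such that $\mu(\E,n)\ge\mu(\K_{ab},m)$ whenever $n\ge rm$.
\end{theorem}
\begin{proof}
For each case of Lemma~\ref{lem:forms} we give a wiring which does not depend on $m$, and an instance of \eqref{eq:wired}. In this instance $L,B,R,C$ denote generic $m\times m$ matrices.

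Marked arcs are named after their labels $u,v,w$, and $e$ is an unmarked arc. Vertices are distinct unless stated otherwise. We write $\langle x\rangle$ for a path that ends with the arc $x$, and $\langle x,y\rangle$ for a path that ends with the consecutive arcs $x,y$. These paths are brought to the required length by prepending new unmarked arcs with new tails. We write $\langle\,\rangle$ for a path made only of such new arcs. It ends at the head of $f$ when (W2) requires this, and at a new vertex otherwise. No new arc leaves an old vertex.

\emph{Case 1.} Take a single arc $u$. Use $\langle u\rangle$ for the first two powers and $\langle\,\rangle$ for the others. No arc leaves the head of $u$, so (W3) holds. We obtain $u=Lu^aBu^bR+C$, with $a,b$ determined by the first two powers.

\emph{Case 2.} Take two consecutive arcs $u,e$ and, separately, two consecutive arcs $v,w$. For the power $(X^a)^p$, assign $\langle u\rangle$ to $v$, $\langle u,e\rangle$ to $w$, and $\langle v,w\rangle$ to $u$. This is possible because $p\ge2$, and the three paths end at different vertices. For $X^q$, if it is present, use $\langle\,\rangle$. Paths that start at the head of a marked arc have length at most $1$, so (W3) holds. We obtain
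\[
v=u^a,\qquad w=B^au^a,\qquad u=L(vw)^aR+C,
\]
which gives $u=LuBuR+C$.

\emph{Case 3.} Take two consecutive arcs $u,e$, and an arc $v$ with the same head as $e$. Assign the paths $\langle u\rangle,\langle u,e\rangle$ to $v$, and $\langle v\rangle,\langle\,\rangle$ to $u$. Since $u$ and $v$ have different heads, (W1) holds. We obtain
\[
v=u^aBu,\qquad u=Lv^aR+C.
\]

\emph{Case 4.} Take two consecutive arcs $u,e$, and two arcs $v,w$ with the same head as $e$. Assign the term $AX^p$ to $v$, with the path $\langle u,e\rangle$. Assign the other term to $w$, with the paths $\langle u\rangle,\langle v\rangle$, and to $u$, with the paths $\langle w\rangle,\langle\,\rangle$. Since $u$ and $w$ have different heads, (W1) holds. We obtain
\[
v=u,\qquad w=u^aBv,\qquad u=Lw^aR+C.
\]

\emph{Case 5.} Take two arcs $u,v$ with the same head. Assign the first term to $v$, with the paths $\langle u\rangle,\langle u\rangle$, and the second term to $u$, with the paths $\langle v\rangle,\langle\,\rangle$. We obtain
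\[
v=u^aBu,\qquad u=Lv^{a'}R+C.
\]

\emph{Case 6.} Use the wiring of Case 5, with $a=1$ and $a'=\top$. Let $W_0$ and $W_0'$ be the left coefficients of the two terms constructed in the proof of Lemma~\ref{lem:wiring}. The only nonzero block column of $W_0$ is that of the tail of $u$, which no arc enters. Hence $W_0X_\Gamma^\top=0$. The only nonzero block column of $W_0'$ is that of the head of $v$, which no arc leaves. Hence $W_0'X_\Gamma=0$. So $W_0+W_0'$ can serve as the left coefficient of both terms, and the conclusion of Lemma~\ref{lem:wiring} holds in this case as well.

In every case, eliminating $v$ and $w$ leaves the generic instance of one of the equations \eqref{eq:core}, possibly with $B^\top$ in place of $B$. Lemma~\ref{lem:spec} gives $\mu(\K_{ab},m)\le\mu(\Psi)$ for suitable $a,b$, and Lemmas~\ref{lem:wiring} and~\ref{lem:forms} complete the proof.
\end{proof}

\section{Universality}\label{sec:univ}

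Equation \eqref{eq:core} contains two occurrences of the unknown which can be addressed independently. This allows it to copy and to multiply blocks, and hence to evaluate any polynomial. In the next statement, $g$ is an arbitrary polynomial over $\C$ in noncommuting symbols $Y,Y^\top,M_1,\dots,M_s$. Symbols may be repeated, and $Y$ may be adjacent to $Y^\top$.

\begin{theorem}\label{thm:univ}
Let $\E$ be admissible and not classical. For every $g$ there is an integer $k$ with the following property. If $K\supset\C$ is a field, $M_1,\dots,M_s\in K^{m\times m}$, and $Y$ is a nonsingular solution of $g=0$, then
\[
\mu(Y/K)\le\mu(\E,n)\qquad\text{for all } n\ge km.
\]
\end{theorem}
\begin{proof}
Let $a,b,r$ be as in Theorem~\ref{thm:red}. It is enough to find $\ell$, independent of $m$, such that $\mu(Y/K)\le\mu(\K_{ab},\ell m)$; then we take $k=r\ell$.

We first remove the transposes. Put $h(Y,Y^\top)=Y+g$. The equation $g=0$ is the instance $t=1$, $C=0$ of the family $Y=t\,h(Y,Y^\top)+C$, whose parameters are the scalar $t$ and the $M_i$. By Lemma~\ref{lem:spec}, it suffices to bound the invariant of this family. Let $\tilde h(Y,Z)$ be the polynomial in $Y$, $Z$ and the $M_i^\top$ obtained by formal transposition, so that $\tilde h(Y,Y^\top)=h(Y,Y^\top)^\top$. By Lemma~\ref{lem:res}, with $\alpha Y=(Y,Y^\top)$, we may pass to the family
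\begin{equation}\label{eq:double}
Y=t\,h(Y,Z)+C_1,\qquad Z=t\,\tilde h(Y,Z)+C_2.
\end{equation}

We now add auxiliary $m\times m$ unknowns to the generic instance of \eqref{eq:double}, and bring it to the form
\begin{equation}\label{eq:circuit}
x_i=\sum_{j\in J_i}L_j\,x_{\rho(j)}^a\,x_{\sigma(j)}^b+C_i,\qquad i=1,\dots,\ell,
\end{equation}
with all $L_j=I$. Here the index sets $J_i$ are disjoint and the maps $\rho,\sigma$ are injective. In other words, each unknown is used at most once as a left factor and at most once as a right factor. The following operations respect this rule.
\begin{itemize}
\item A new unknown can be set equal to any constant matrix, by taking $J_i$ empty.
\item Using $x$ as a left factor, and a new unknown equal to $I$ as a right factor, we obtain $x^a$. Doing the same to the result gives a copy of $x$. Using $x$ as a right factor gives $x^b$, and then a second copy. So an unused unknown yields two unused copies, and hence any number of them.
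\item From unused unknowns $x,y$ we obtain $x'=x^a$ and $y'=y^b$, and then the product $(x')^a(y')^b=xy$.
\end{itemize}
Each monomial in \eqref{eq:double} is a product of $tI$, other constant matrices, and copies of $Y$ and $Z$. We compute it by these operations, and perform its last multiplication inside the sum in the equation for $Y$ or $Z$. This gives \eqref{eq:circuit}, with $\ell$ independent of $m$. By Lemma~\ref{lem:spec}, the invariant of \eqref{eq:double} is at most that of the family \eqref{eq:circuit} with parameters $L_j$.

Finally, let $X=\diag(x_1,\dots,x_\ell)$ and
\[
L=\sum_{i}\sum_{j\in J_i}E_{i,\rho(j)}\otimes L_j,\qquad
B=\sum_jE_{\rho(j),\sigma(j)}\otimes I,\qquad
R=\sum_{i}\sum_{j\in J_i}E_{\sigma(j),i}\otimes I.
\]
Since $\rho$ and $\sigma$ are injective, $LX^aBX^bR$ is block diagonal, and its $i$th block is the sum in \eqref{eq:circuit}. By Lemma~\ref{lem:res}, the invariant of \eqref{eq:circuit} is at most $\mu(\K_{ab},\ell m)$.
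\end{proof}

\section{Isotropic subspaces of four quadratic forms}\label{sec:quad}

To apply Theorem~\ref{thm:univ} to the problem of Theorem~\ref{thm:fano}, we have to write four symmetric equations as one square matrix equation, without losing nonsingularity.

\begin{lemma}\label{lem:pack}
There is a polynomial $g$, independent of $m$, with the following property. For every $m\ge2$, the equation $g=0$, with suitable coefficients of size $2m+2$ over the field $K$ of Theorem~\ref{thm:fano}, has a nonsingular solution $Y$ with $\mu(Y/K)\ge\kappa_m$.
\end{lemma}
\begin{proof}
The pairs formed by a subspace and four forms that vanish on it make up a vector bundle over the Grassmannian, hence an irreducible variety. For generic forms, therefore, all the isotropic subspaces lie in the standard chart. They are spanned by matrices $\begin{bsmallmatrix}I\\V\end{bsmallmatrix}$, where $V$ has size $(2m+2)\times m$ and
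\[
S_i(V):=\begin{bmatrix}I&V^\top\end{bmatrix}Q_i\begin{bmatrix}I\\V\end{bmatrix}=0,\qquad i=1,\dots,4.
\]
These are $2m(m+1)$ scalar equations in as many unknowns. By Theorem~\ref{thm:fano}, each solution $V$ is nonsingular and satisfies $\mu(V/K)\ge\kappa_m$; note that $\kappa_m\ge5$ by Lemma~\ref{lem:count} below.

Consider the linear map
\[
(S,S')\mapsto\begin{bmatrix}S\\0\end{bmatrix}+\begin{bmatrix}0\\S'\end{bmatrix}
\]
from pairs of symmetric $m\times m$ matrices to $(m+1)\times m$ matrices. Put $s=\sum S_{ij}\xi^i\eta^j$ and $s'=\sum S'_{ij}\xi^i\eta^j$. If $(S,S')$ is in the kernel, then $s+\xi s'=0$, and by symmetry $s+\eta s'=0$. Hence $s=s'=0$. Since the dimensions agree, the map is an isomorphism.

Applying it to $(S_1,S_2)$ and to $(S_3,S_4)$, and stacking the results, we obtain an equivalent system $\sum_iU_iS_i(V)=0$, with constant matrices $U_i$ of size $(2m+2)\times m$. Let $J=\begin{bsmallmatrix}I_m\\0\end{bsmallmatrix}$ have this size as well. Then $Y=\begin{bmatrix}V&0\end{bmatrix}$ is a nonsingular solution of the square equation
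\[
\sum_{i=1}^4U_iS_i(YJ)J^\top+Y(I-JJ^\top)=0.
\]
After expanding the $S_i$, the left-hand side is a polynomial in $Y$, $Y^\top$ and square coefficients, whose form does not depend on $m$.
\end{proof}

It remains to show that $\log\kappa_m$ grows quadratically.

\begin{lemma}\label{lem:count}
For every $m\ge2$ we have $\kappa_m\ge 8^m e^{m(m-1)/4}/m!$.
\end{lemma}
\begin{proof}
Let $x_j=\exp(\mathrm i\theta_j)$, and let integrals be taken with respect to the uniform probability measure on the torus. Since $(x_i+x_j)^2=x_ix_j|x_i+x_j|^2$, we have
\[
\prod_{i\le j}(x_i+x_j)^4=16^m(x_1\cdots x_m)^{2m+2}\prod_{i<j}|x_i+x_j|^4.
\]
Put $\Delta=\prod_{i<j}(x_i-x_j)$. We extract the coefficient in Theorem~\ref{thm:fano} by integration, and then average over the permutations of the variables. This gives
\[
\kappa_m=16^m\int\overline{x_1^{m-1}x_2^{m-2}\cdots x_{m-1}}\;\Delta\prod_{i<j}|x_i+x_j|^4=\frac{16^m}{m!}\int H,
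\]
where $H=\prod_{i<j}|x_i+x_j|^4|x_i-x_j|^2$.

Let $\mathbb E$ denote the expectation when the $\theta_j$ are independent, each with density $1+\cos\theta$ with respect to the uniform probability measure. The joint density is at most $2^m$, so Jensen's inequality yields
\[
\int H\ge2^{-m}\,\mathbb EH\ge2^{-m}\exp(\mathbb E\log H).
\]
For $i\ne j$, the expectation of $\cos k(\theta_i-\theta_j)$ is $1/4$ if $k=1$ and $0$ if $k\ge2$. The Fourier series
\[
\log|x_i\mp x_j|=-\sum_{k\ge1}\frac{(\pm1)^k}{k}\cos k(\theta_i-\theta_j),
\]
which converge in $L^2$, then give $\mathbb E\log|x_i\mp x_j|=\mp1/4$. Each pair $i<j$ thus contributes $1-\frac12$ to $\mathbb E\log H$, and $\mathbb E\log H=m(m-1)/4$.
\end{proof}

\section{The dichotomy}\label{sec:main}

The invariant $\mu(\E,n)$ refers to indeterminate coefficients. We return to numerical ones by means of Hilbert's irreducibility theorem, in the following form \cite[Chapter 3]{serre}. An irreducible polynomial over $\Q(y_1,\dots,y_s)$ remains irreducible, with the same Galois group, at every point of $\Q^s$ outside a thin set. Proper algebraic subsets are thin, thin sets are preserved by finite unions and birational changes of variables, and a thin set contains only $o(h^s)$ integer points with coordinates bounded by $h$.

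\begin{lemma}\label{lem:hilbert}
Let $\E$ be admissible. There is a set of rational coefficients, dense in the space of real coefficients of size $n$, for which $\E$ has complex solutions but has no solution with entries in $\Omega_N$ for any $N<\mu(\E,n)$.
\end{lemma}
\begin{proof}
Let $y$ be the vector of the entries of the generic coefficients, including $C$, and let $X$ be a generic solution. Choose a linear form $\lambda$ with rational coefficients such that $\lambda(X)$ generates $\Q(y,X)$ over $\Q(y)$. Let $f$ be its minimal polynomial and $G$ the Galois group of $f$. Then $\mu(G)=\mu(X/\Q(y))\ge\mu(\E,n)$.

If we clear denominators and express $C$ through the equation, the relation $f(\lambda(X))=0$ becomes a polynomial identity in $X$ and the other coefficients. Hence, for $y$ outside a proper algebraic set, $\E$ has solutions and each of them gives a root $\lambda(X)$ of the specialized polynomial. For rational $y$ outside a thin set, this polynomial is irreducible with group $G$. So $\mu(\lambda(X)/\Q)=\mu(G)$, and $\lambda(X)\notin\Omega_N$ by Lemma~\ref{lem:omega}.

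To see that the complement of the thin set is dense, fix a rational point $y'$ and substitute $y_i=y_i'+1/\tau_i$. By the bound on integer points, the complement contains points at which all the $\tau_i$ are arbitrarily large integers.
\end{proof}

Let $\nu(\E,n)$ be the least $N$ such that, for all rational $n\times n$ coefficients outside a proper algebraic set, $\E$ has a solution with entries in $\Omega_N$.

\begin{theorem}\label{thm:main}
Let $\E$ be an admissible equation of degree $d$.
\begin{enumerate}
\item If $\E$ is classical, then $\nu(\E,n)\le dn$ for all $n$.
\item If $\E$ is not classical, there are $c>0$ and $n_0$, depending only on $\E$, such that
\[
2^{cn^2}<\nu(\E,n)\le d^{\,n^2}\qquad\text{for all } n\ge n_0.
\]
Moreover, for each $n\ge n_0$ there is a set of rational coefficients, dense in the space of real coefficients, for which $\E$ has complex solutions but has no solution with entries in $\Omega_N$ for any $N\le2^{cn^2}$.
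\end{enumerate}
\end{theorem}
\begin{proof}
Outside a proper algebraic set of coefficients, the set of solutions is finite and nonempty. The first statement now follows from Lemma~\ref{lem:classical}. By B\'ezout's theorem there are at most $d^{n^2}$ solutions. For rational coefficients they are permuted by the automorphisms of $\C$, so their entries have degree at most $d^{n^2}$ over $\Q$. This proves the upper bound in the second statement.

If $\E$ is not classical, Theorem~\ref{thm:univ} and Lemma~\ref{lem:pack} provide an integer $k$ such that $\mu(\E,n)\ge\kappa_m$ whenever $m\ge2$ and $n\ge k(2m+2)$. Take $m=\lfloor n/(2k)\rfloor-1$. By Lemma~\ref{lem:count},
\[
\log\mu(\E,n)\ge\frac{n^2}{16k^2}-\mathcal O(n\log n).
\]
Thus $\mu(\E,n)>2^{cn^2}$ for a suitable $c>0$ and all large $n$. Lemma~\ref{lem:hilbert} gives the dense set. Since a dense set is not contained in a proper algebraic set, $\nu(\E,n)\ge\mu(\E,n)$.
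\end{proof}

Because of the density statement, the obstruction cannot be avoided by imposing an open condition on the real coefficients, such as strict sign conditions on the entries or positive definiteness of $B+B^\top$. We end with three examples.

\paragraph{Quadratic equations.}
Form an equation from $C$, a nonempty set of the four one-sided linear terms, and a nonempty set of the four terms $X^aBX^b$. It is classical exactly when it has a single quadratic term $X^aBX^b$ and its linear terms are among $X^aA$ and $DX^b$. So $12$ of these $225$ equations are solved by an eigenvalue problem of size $2n$, and the other $213$ require size $2^{\Theta(n^2)}$.

\paragraph{Adding a term.}
If one adds to \eqref{eq:tnare} or \eqref{eq:nare} any term \eqref{eq:term} of a form not already present, with new coefficients, then the required size becomes $2^{\Theta(n^2)}$. The same size is required by $AX^2+XB+C=0$ and by $AX^2+BX^\top+C=0$.

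\paragraph{Small sizes.}
The constant $c$ given by the proof is small, but the obstruction can appear early. For both equations in \eqref{eq:hybrid} we have
\[
\nu(\E,n)\ge2^n\qquad\text{for all } n\ge3.
\]
To see this, set $D=0$, multiply on the right by $A^{-1}$, and in the second equation replace $X$ by $X^\top$. This leads to the families $X=X^\top BXR+C$ and $X=X^\top BX^\top R+C$. Let $\Pi$ be the cyclic shift that sends the $i$th coordinate vector to the next one, and take $X=\Pi\diag(x_1,\dots,x_n)$. Choose $B=t\Pi\Pi^\top=tI$ and $R=\Pi$ in the first family, and $B=t\Pi$ and $R=\Pi^2$ in the second. Both then restrict, in the sense of Lemma~\ref{lem:res}, to
\[
x_i=t\,x_{i+1}^2+c_i,\qquad i\in\mathbb Z/n\mathbb Z.
\]
For $t=1$ and $c_1=\dots=c_{n-1}=0$, elimination leaves $x_n-x_n^{2^n}=c_n$. The polynomial $x-x^{2^n}$ has simple critical points and distinct critical values. Its Galois group over $\C(c_n)$ is therefore transitive and generated by transpositions, so it is $\Sym_{2^n}$. Lemmas~\ref{lem:spec}, \ref{lem:res} and~\ref{lem:hilbert} give the bound. In particular, already for $n=3$, no sequence of eigenvalue problems of size $2n$ solves either equation for generic coefficients.

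\section{Conclusions}\label{sec:con}

Among admissible equations, those that reduce to eigenvalue problems of polynomial size are exactly the unilateral, Riccati and $\top$-Riccati equations and their elementary variants. Every other admissible equation is universal in the sense of Theorem~\ref{thm:univ}, and requires size $2^{\Theta(n^2)}$. No intermediate growth occurs.

The classification does not cover equations with repeated or structured coefficients, with terms that carry no coefficient, or with factors $X^\top X$ or $XX^\top$. Nor does it cover equations without a linear term. For these the list must be longer, since $X^2BX^2+DX^2+C=0$ is solved by a Riccati equation followed by a matrix square root. It also remains open whether, for large $n$, the Galois group of every admissible equation that is not classical is the full symmetric group on its solutions.

\end{document}
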